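# Design-based causal inference for ROC curves without a pooled ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal receiver operating characteristic (ROC) curve can be estimated from ranks alone, but existing methods need a single ranking of all $n$ experimental units. We determine what can be learned from rankings that are easier to collect. We assume error-free comparisons and complete randomization with a treated fraction bounded away from zero and one. If units are ranked only within disjoint random batches of size $k$, the minimax error over all finite populations is, up to constants, that of a fully ranked experiment with $k\min\{k,\log(en/k)\}$ units. This holds at every pooled outcome level, including the extreme tails. For balanced experiments with $\log n\ll k\ll n$, we find the exact asymptotic constant at each interior level. For curves with Hölder smoothness $\beta>1$, batch rankings can reproduce the pooled-rank estimator to first order on an interior range if and only if $k\log(en/k)\gg n^{1/\beta}$. Without smoothness, a design fixed in advance attains the root-$n$ rate at the median only if some unit enters at least order $\sqrt n/\log n$ comparisons. A sequential design attains that rate at every level with $O(n)$ comparisons in total.

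## 1 Introduction

A randomized experiment can reveal where in the outcome distribution a treatment acts. Li and Yu (2026) formalize this through the causal ROC curve and develop pointwise, simultaneous and tail inference for it. Their estimator uses only ranks, which suits outcomes such as essays, portfolios and clinical images. It does, however, require the rank of each unit among all $n$ units. In their application, the ranks of nearly 6,000 students come from numerical indices. When no such index exists, a judge can order only a modest number of items, and scores from different graders may not be comparable. This raises two questions. (i) How much of the curve can be recovered from separate rankings of small batches, and when is nothing lost? (ii) How should comparisons be arranged to match a pooled ranking?

First, we find the minimax risk from disjoint batches of size $k$, for every $n$, $k$ and pooled outcome level. It is governed by the effective sample size
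$$n_*=k\min\{k,\log(en/k)\}.$$
For example, $n=6000$ and $k=30$ give $n_*\approx189$. An explicit linear rank statistic attains the rate and yields finite-sample confidence intervals. In balanced experiments with $\log n\ll k\ll n$, we also find the exact asymptotic constant at interior levels.

Second, we give a necessary and sufficient condition for batching to be free of first-order loss when the curve is smooth. For smoothness $\beta>1$, the condition is $n_*\gg n^{1/\beta}$. Above this threshold, our estimator differs from the pooled-rank estimator by $o_P(n^{-1/2})$, uniformly on an interior range.

Third, we study overlapping comparisons. If the design is fixed in advance and each unit enters at most $d$ comparisons, the minimax error at the median is $d^{-1}+n^{-1/2}$ up to logarithmic factors. If comparisons are chosen sequentially, $O(n)$ of them reproduce the entire pooled-rank curve to within order $n^{-1/2}$.

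Our work connects several literatures. Classical and design-based ROC theory assume numerical outcomes or pooled ranks (Hsieh and Turnbull, 1996; Li and Yu, 2026). The closest statistical precedent concerns $N$ draws from a mixture of binomial distributions with $k$ trials. There, Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/k$ and $(k\log N)^{-1/2}$. We borrow from the latter paper the idea of controlling the Bernstein coefficients of a polynomial approximation. Our coefficient bound is localized and has the exponent needed for an exact constant.

A batch ranking is also a random subsequence of the pooled sequence of treatment labels. Such subsequences determine low-order moments of the sequence (Krasikov and Roditty, 1997), and their limiting probabilities are the normalized signature coefficients of a monotone path (Chang et al., 2017). Matching moments is not enough for our lower bounds, because nonlinear functions of the rankings carry further information. For instance, rankings of four units detect every fixed difference between two continuous distributions (Lehmann, 1951). We therefore bound the distance between the laws of entire rankings. One ingredient is an identity from quantum control (Uhrig, 2007; Yang and Liu, 2008). The other is a new inequality showing that a ranking hides the phase of a periodic treatment contrast.

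**Notation.** We write $\mathbb I(\cdot)$ for an indicator, $[n]=\{1,\ldots,n\}$, $\|\cdot\|_q$ for the $L^q$ norm, and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change between appearances and depend only on quantities declared fixed. Proofs are in the Supplementary Material.

## 2 Framework

### 2.1 ROC curve

Unit $i\in[n]$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. A uniformly random set of $n_1$ units is treated, $Z_i$ is the treatment indicator, and $Y_i=Y_i(Z_i)$. Throughout, $p=n_1/n\in[p_0,1-p_0]$ for a fixed $p_0>0$.

Let $G_{z,n}(y)=n^{-1}\sum_i\mathbb I\{Y_i(z)>y\}$. The graph of the ROC curve $R_n$, with vertical segments filled in, is the polygon through the points $(G_{0,n}(y),G_{1,n}(y))$. Vertical segments prevent uniformly accurate estimation at a fixed abscissa, so we index the curve by the *pooled level* $u\in[0,1]$. Exactly one point $(\alpha,\rho)$ of the polygon satisfies $(1-p)\alpha+p\rho=u$. Define
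$$H_n(u)=p\rho,\qquad \Delta_n(u)=\rho-\alpha=\frac{H_n(u)-pu}{p(1-p)}.$$
Thus $\Delta_n(u)$ is the treatment effect on the share of units in the top fraction $u$ of the pooled distribution. Every estimator of $H_n$ gives an estimator of $\Delta_n$ by the same formula. Corollary 1 returns to the scale of $R_n(\alpha)$.

### 2.2 Ranking designs

Comparisons report the order of the observed outcomes without error. Ties are broken once, by independent uniform variables $\xi_1,\ldots,\xi_n$. For a set $S$ of $m$ units, let $W_j(S)$ be the treatment indicator of its $j$th highest unit, and put
$$\widehat H_S(u)=\frac1m\sum_{j=1}^m e_{m,j}(u)W_j(S),\qquad e_{m,j}(u)=\min\{1,(mu-j+1)_+\}.$$
The pooled-rank estimator $\widehat H_n=\widehat H_{[n]}$ represents the curve $\widehat R_n$ of Li and Yu (2026), computed from the tie-broken ranks.

In a *batch design*, $k\ge2$ divides $n$. The units are split uniformly at random into $N=n/k$ batches $B_1,\ldots,B_N$ of size $k$. We observe the assignment, the batches and the ranking within each batch. Define
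$$\mathcal R_{n,k}(u)=\inf_{\widetilde\Delta}\ \sup\ \mathbb E|\widetilde\Delta-\Delta_n(u)|,\qquad L=\min\{k,\log(eN)\},\qquad n_*=kL.$$
The infimum is over all estimators and the supremum is over all populations of size $n$. Our lower bounds also hold if the batches are chosen using the assignment.

## 3 Pointwise and tail inference

### 3.1 Estimation

Averaging the curves $\widehat H_{B_b}$ blurs $H_n$, because a rank within a batch is a noisy version of the pooled rank. We choose scores that undo part of this blur.

Fix an even, infinitely differentiable function $\psi$ that equals one near zero and vanishes outside $(-1,1)$. Let $\theta(v)=\arccos(1-2v)$. For $1\le D\le k$, define
$$Q_u(v)=\frac{\theta(u)}\pi+\frac2\pi\sum_{l\ge1}\psi(l/D)\frac{\sin\{l\theta(u)\}}{l}\cos\{l\theta(v)\}.$$
This polynomial in $v$ has degree less than $D$ and approximates $\mathbb I(v\le u)$. For $m\ge k$, its Bernstein coefficients $c_{m,j}(u)$ are defined by
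$$Q_u(v)=\sum_{j=1}^m c_{m,j}(u)\binom{m-1}{j-1}v^{j-1}(1-v)^{m-j}.$$
Our estimator is
$$\widetilde H_n(u)=\frac1n\sum_{b=1}^N\sum_{j=1}^k c_{k,j}(u)W_j(B_b).\tag{1}$$
Unless stated otherwise, $D=\max(1,\kappa\sqrt{n_*})$ for a fixed $\kappa\in(0,1/6]$.

### 3.2 Minimax risk

**Theorem 1.** *There are $c,C>0$, depending only on $p_0$, such that for every batch design and every $u\in(0,1)$, with $\bar u=\min(u,1-u)$,*
$$c\min\{\bar u,\sqrt{\bar u/n_*}\}\le\mathcal R_{n,k}(u)\le C\min\{\bar u,\sqrt{\bar u/n_*}\}.$$
*The estimator (1), truncated to $[(u-1+p)_+,\min(u,p)]$, attains this order in root mean square.*

A pooled ranking has $k=n$ and $n_*=n$, which justifies calling $n_*$ an effective sample size. Theorem 1 has three consequences. Uniform consistency at the median requires $k\to\infty$. The root-$n$ rate there requires a bounded number of batches. Finally, at a shrinking level $u_n$, uniform error $o(u_n)$ is possible exactly when $n_*u_n\to\infty$. This can hold even when $ku_n\to0$, so that most batches contain no unit from the tail of interest.

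**Theorem 2.** *Let $p=1/2$ and fix $u\in(0,1)$. If $k/\log n\to\infty$ and $k/n\to0$, then*
$$\mathcal R_{n,k}(u)=\{\pi+o(1)\}\sqrt{\frac{u(1-u)}{k\log(n/k)}}.$$
*Estimators of the form (1), with suitable $\psi$ and $D$, come arbitrarily close to the constant $\pi$.*

In this regime, nonlinear use of the rankings cannot improve even the leading constant of the worst-case risk.

### 3.3 Confidence intervals

With $c_{k,k+1}(u)=0$, define the computable quantities
$$b_n(u)=\frac1n\sum_{j=1}^n|c_{n,j}(u)-e_{n,j}(u)|,\qquad \Omega(u)=\sum_{j=1}^k|c_{k,j}(u)-c_{k,j+1}(u)|.$$
Fix $\varepsilon\in(0,1/4)$ and let $\mathcal U=[\varepsilon,1-\varepsilon]$.

**Proposition 1.** *For every population and all $u,\eta\in(0,1)$, the interval*
$$\widetilde H_n(u)\pm\Big[b_n(u)+\{2\Omega(u)+1\}\sqrt{\log(6/\eta)/(2n)}\Big]$$
*contains $H_n(u)$ with probability at least $1-\eta$. For $u\in\mathcal U$, its half-length is at most $C[n_*^{-1/2}+N^{1/4}\{\log(6/\eta)/n\}^{1/2}]$.*

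For fixed $\eta$, this half-length is $O(n_*^{-1/2})$. Using level $\eta/n$ at the points $i/n$, together with the monotonicity of $H_n$, gives a finite-sample simultaneous band. Its width on $\mathcal U$ is still $O(n_*^{-1/2})$ when $N\ge\log^3n$.

## 4 Simultaneous inference

The least favorable curves in Section 3 oscillate rapidly, so smoothness can help. Fix $\beta>1$ and let $\epsilon_n=1/(\sqrt n\log n)$.

**Assumption 1.** There is a constant $K$ with the following property. For all large $n$ and every $u\in\mathcal U$, some polynomial $P_u=P_{u,n}$ of degree less than $\beta$, with coefficients bounded by $K$, satisfies
$$|H_n(v)-P_u(v)|\le K(|v-u|^\beta+\epsilon_n),\qquad v\in[0,1].$$

The term $\epsilon_n$ allows for the roughness of a finite population. For example, suppose units are drawn independently from a law with continuous marginals whose curve is $\beta$-Hölder on a neighborhood of $\mathcal U$. Then the inequality holds with probability tending to one (Section D).

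**Theorem 3.** *(i) Suppose $k\log(eN)/n^{1/\beta}\to\infty$ and $\kappa$ is sufficiently small, depending only on $\beta$. Under Assumption 1,*
$$\sup_{u\in\mathcal U}|\widetilde H_n(u)-\widehat H_n(u)|=o_P(n^{-1/2}).$$
*(ii) If this ratio does not tend to infinity, no estimator based on the batch rankings equals $\widehat H_n(1/2)+o_P(n^{-1/2})$ along every population sequence satisfying Assumption 1. If the ratio tends to zero, no such estimator is root-$n$ consistent for $H_n(1/2)$ along every such sequence.*

To return to the control scale, let $\widetilde u$ be the smallest solution in $\mathcal U$ of $u-\widetilde H_n(u)=(1-p)\alpha$, or $1/2$ if there is none. Put $\widetilde R_n(\alpha)=\{\widetilde u-(1-p)\alpha\}/p$.

**Corollary 1.** *In the setting of Theorem 3(i), suppose the ROC slope is bounded, in the sense that $P_u'(u)\le1-c$ on $\mathcal U$. Suppose also that $(1-p)\alpha+pR_n(\alpha)\in[2\varepsilon,1-2\varepsilon]$ for all $\alpha\in\mathcal A$. Then*
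$$\sup_{\alpha\in\mathcal A}|\widetilde R_n(\alpha)-\widehat R_n(\alpha)|=o_P(n^{-1/2}).$$

In the absence of ties, $\widetilde R_n$ therefore inherits the Gaussian limits in Theorems 1 and 4 of Li and Yu (2026), under their conditions. Their rank-based slope estimator is a difference quotient at spacing of order $n^{-1/2}$, so inside $\mathcal A$ it changes by only $o_P(1)$. Their conservative covariance depends only on the curve and its slope, so their intervals and bands can be computed from batch rankings. The equivalence also persists under their covariate adjustment with any given coefficient.

## 5 Overlapping and sequential comparisons

A *fixed design of degree $d$* is a graph on $[n]$ with maximum degree at most $d$. It may be random and may depend on the assignment, but it is chosen before any comparison is made. We observe the result of the comparison along each edge. Let $\mathcal R^{\rm fix}_{n,d}$ be the minimax risk for $\Delta_n(1/2)$, optimized over these designs as well as over estimators.

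**Theorem 4.** *For $1\le d<n$, with constants depending only on $p_0$,*
$$c\Big(\frac1{d\log n}+\frac1{\sqrt n}\Big)\le\mathcal R^{\rm fix}_{n,d}\le C\Big(\frac{\log n}d+\frac1{\sqrt n}\Big).$$

Hence no fixed design of bounded degree attains a polynomial rate. We do not know the exact logarithmic factor.

A *sequential design* may choose each comparison using earlier answers.

**Theorem 5.** *For each $\delta\in(0,1/2)$, there is a randomized sequential design with at most $Cn\log(1/\delta)$ comparisons whose output $\check H_n$ satisfies*
$$\mathbb E\sup_{0<u<1}\frac{|\check H_n(u)-\widehat H_n(u)|}{\sqrt{u(1-u)}}\le\frac\delta{\sqrt n}$$
*for every assignment and every ordering of the observed outcomes. The constant $C$ is absolute.*

Table 1 compares the three designs.

**Table 1.** Worst-case error at the median, without smoothness.

| Design | Error | Root-$n$ rate |
|---|---|---|
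| Disjoint batches of size $k$ | $n_*^{-1/2}$ | Exactly when $k\asymp n$ |
| Fixed, degree $d$ | $d^{-1}+n^{-1/2}$, up to logarithms | From $d=\sqrt n$, up to logarithms |
| Sequential | $O(n^{-1/2})$ | With $O(n)$ comparisons in total |

# Supplementary Material

## A Preliminary results

### A.1 The scores

The identity $Q_{1-u}(1-v)=1-Q_u(v)$ shows that (1) is equivariant under reversal of the outcome order. For $m\ge k$, write
$$x_j=\frac{j-1}{m-1},\qquad \Gamma_m=\exp(C_0D^2/m),\qquad C_0=7.$$
Suppressing $u$, set $c_{m,0}=1$, $c_{m,m+1}=0$ and $\omega_j=c_{m,j}-c_{m,j+1}$ for $0\le j\le m$.

**Lemma 1.** *Fix $s>0$.*

*(i) For $1\le j\le m$,*
$$|c_{m,j}-\mathbb I(x_j\le u)|\le C\Gamma_m\{1+D|\theta(x_j)-\theta(u)|\}^{-s}.$$
*Any fixed $C_0>1/2$ may be used when $D/m$ is sufficiently small. If $D^2\le m$, then also $|c_{m,j}-Q_u(x_j)|\le CD/\sqrt m$.*

*(ii) For $u\in\mathcal U$, $\ |\omega_j|\le C\Gamma_m\{(D/m)(1+D|j/m-u|)^{-s}+D^{-s}\}$.*

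*(iii) For $u\in\mathcal U$ and polynomials $P$ with bounded degree and coefficients,*
$$\sum_j\omega_jP(j/m)=P(u)+O(\Gamma_m/m+D^{-s}).$$

*Proof.* Let $\chi$ be the even $2\pi$-periodic function equal to $\mathbb I\{\theta\le\theta(u)\}$ on $[0,\pi]$. Put $\Psi(z)=(2\pi)^{-1}\int\psi(\xi)e^{\mathrm iz\xi}d\xi$. Then
$$q(\zeta):=Q_u\{\sin^2(\zeta/2)\}=\int\chi(y)D\Psi\{D(\zeta-y)\}\,dy.$$
Integration by parts gives $|\Psi(z)|+|\Psi'(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-s-1}$. Along every horizontal line, $\Psi$ integrates to one and $\Psi'$ to zero. The jump of $\chi$ nearest to $\theta\in[0,\pi]$ is at $\theta(u)$. Hence, for complex $w$,
$$|q(\theta+w)-\chi(\theta)|+\frac{|q'(\theta+w)|}D\le\frac{Ce^{D|\operatorname{Im}w|}(1+D|w|)^{s+1}}{\{1+D|\theta-\theta(u)|\}^{s}}.\tag{2}$$

Suppose a polynomial $P$ has degree-$d$ Bernstein coefficients $b_0,\ldots,b_d$. Cauchy's formula in the variable $z/(1-z)$ gives
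$$\binom dl b_l=\frac1{2\pi\mathrm i}\oint P(z)z^{-l-1}(1-z)^{l-d-1}dz.$$
Since $b_0=P(0)$, symmetry lets us assume $1\le l\le d/2$. Put $x=l/d$ and integrate over $z=xe^{\mathrm it}$. Stirling's formula gives $\binom dl x^l(1-x)^{d-l}\ge c/\sqrt l$. Therefore
$$b_l=\int_{-\pi}^\pi P(xe^{\mathrm it})\varrho(t)\,dt,\qquad\int\varrho=1,\qquad|\varrho|\le C\sqrt l\,F,\qquad F(t)=\Big(\frac{1-x}{|1-z|}\Big)^{d-l}.\tag{3}$$

We bound $F$ in two ways. First, $|1-z|^2=(1-x)^2+2x(1-\cos t)$ implies $F(t)\le e^{-clt^2}$. Second, write $z=\sin^2(\zeta/2)$ with $\zeta=2\arcsin(\sqrt xe^{\mathrm it/2})$, and let $y=\operatorname{Im}\zeta$. Differentiation gives $|\zeta-\theta(x)|\le\sqrt{2x}|t|$. Also $\cosh y=|z|+|1-z|\le2$, so $y^2<2$ and
$$F(t)=\Big(1+\frac{\cosh y-1}{1-x}\Big)^{-d(1-x)}\le(2\cosh y-1)^{-d/2}\le\exp\Big(-\frac{dy^2}{2+2y^2}\Big).$$
Fix $\delta\in(0,1/2]$. The quantity $e^{D|y|}F^{1-\delta}$ exceeds one only if $|y|\le12D/d$. Maximizing a quadratic therefore gives
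$$e^{D|y|}F^{1-\delta}\le\exp\Big[\frac{\{1+\min(2,144D^2/d^2)\}D^2}{2(1-\delta)d}\Big].$$
The first bound on $F$ gives
$$\int\sqrt l\,F^\delta(1+D\sqrt{2x}|t|)^{s+1}dt\le C(1+D/\sqrt d)^{s+1}.$$
This factor is absorbed by an arbitrarily small increase in the exponent. Taking $d=m-1$ in (2) and (3) proves the first two claims in (i). For the third, integrate $|q(\theta+w)-q(\theta)|\le CD|w|e^{CD|w|}$ against $|\varrho|$.

For (ii), we may assume $m$ is large, since otherwise (i) suffices. The numbers $-(m-1)\omega_j$, $1\le j<m$, are the degree-$(m-2)$ Bernstein coefficients of $Q_u'$. If $j/m\in[\varepsilon/2,1-\varepsilon/2]$, repeat the argument using $|Q_u'(z)|=|q'(\zeta)|/|z(1-z)|^{1/2}$ and $D\le m$. For all other $j$, use (i).

For (iii), summation by parts gives
$$\sum_j\omega_jP(j/m)=P(0)+\sum_{j=1}^m c_{m,j}\big[P(j/m)-P\{(j-1)/m\}\big]=P(0)+\int_0^1Q_uP'+O(\Gamma_m/m).$$
The last step holds because the $\mathrm{Beta}(j,m+1-j)$ law has mean $j/m+O(1/m)$ and variance $O(1/m)$. It remains to bound
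$$\int_0^1Q_uP'-\int_0^uP'=\frac12\int_0^\pi(q-\chi)(\theta)P'\{\sin^2(\theta/2)\}\sin\theta\,d\theta.$$
Insert a smooth cutoff that equals one near $\theta(\mathcal U)$ and vanishes near $0$ and $\pi$. By (2), this changes the integral by $O(D^{-s})$. The factor multiplying $q-\chi$ now extends to a smooth even periodic function. Since $q-\chi$ has no Fourier frequency below $cD$, the integral is $O(D^{-s})$. ∎

The bound in (i) is unimodal in $j$, and $dv=\frac12\sin\theta\,d\theta$. Comparing its sum with an integral, with $s=3$, gives
$$\frac1m\sum_j|c_{m,j}-e_{m,j}|\le C\Gamma_m\big(\sqrt u/D+D^{-2}+m^{-1}\big).\tag{4}$$

### A.2 Random subsets

Let $G=pG_{1,n}+(1-p)G_{0,n}$ and $U_i=G(Y_i)+\xi_i\{G(Y_i-)-G(Y_i)\}$. Ranking from the top means sorting the $U_i$ increasingly. For $|S|=m$, define
$$A_S(v)=\frac1m\sum_{i\in S}Z_i\mathbb I(U_i\le v),\quad M_S(v)=\frac1m\sum_{i\in S}\mathbb I(U_i\le v),\quad T_u(S)=\frac1m\sum_jc_{m,j}W_j(S).$$
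We have $\widehat H_S\circ M_S=A_S$, and both $\widehat H_S(v)$ and $v-\widehat H_S(v)$ are nondecreasing. Hence, with all functions evaluated at $u$,
$$|\widehat H_S-H_n|\le\max\{|A_S-H_n|,\ |(M_S-A_S)-(u-H_n)|\}.\tag{5}$$

**Lemma 2.** *Let $S$ be a uniform $m$-subset of $[n]$, independent of $(Z,\xi)$.*

*(i) We have $\mathbb EA_S=H_n$ and $\mathbb EM_S(v)=v$. Consider the number of units of $S$ in a given arm with $U_i$ in a given interval. Its moment generating function is at most that of the binomial law with $m$ trials and the same mean. In particular, $\|\widehat H_S(u)-H_n(u)\|_2\le\sqrt{u/m}$.*

*(ii) If $B$ is a uniform $k$-subset of $S$, then $\mathbb E\{T_u(B)\mid S,Z,\xi\}=T_u(S)$.*

*(iii) Let $r$ be any statistic with the property in (ii), and let $S^{(l)}$ be a uniform $lk$-subset. For $q\ge2$,*
$$\Big\|\frac1N\sum_br(B_b)\Big\|_q\le2\sqrt{\frac qN}\,\|r(S^{(1)})\|_q+\frac1N\sum_{l=1}^N\|r(S^{(l)})\|_q.\tag{6}$$

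*Proof.* (i) The means follow from the definition of $U_i$. By Maclaurin's inequality, the expected product over a uniform $j$-subset of nonnegative numbers is at most the $j$th power of their average. Apply it first to the units of $S$ in the given arm, conditionally on their number, and then to that hypergeometric number. The resulting domination also bounds the variance, so (5) gives the last claim.

(ii) Given that the $j$th unit of $S$ belongs to $B$, the number of units above it in $B$ is hypergeometric. Mixing $j-1$ over $\mathrm{Bin}(m-1,v)$ turns this law into $\mathrm{Bin}(k-1,v)$. By uniqueness of Bernstein coefficients, the unit's expected score is $c_{m,j}$.

(iii) Let $S_b=B_b\cup\cdots\cup B_N$. The variables $d_b=r(B_b)-r(S_b)$ are martingale differences, and $\|d_b\|_q\le2\|r(B_b)\|_q$. Apply $\|\sum d_b\|_q^2\le(q-1)\sum\|d_b\|_q^2$ (Rio, 2009), and use the triangle inequality for $\sum r(S_b)$. ∎

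## B Upper bounds

**Proof of the upper bound in Theorem 1.** By symmetry, let $u\le1/2$. Truncation bounds the error by $u$, which settles the case $u<1/n_*$.

Otherwise, put $\rho=\sqrt{u/n_*}$ and $r(S)=T_u(S)-H_n(u)$. For $m=lk$,
$$\Gamma_m\le C(eN)^{1/(4l)},\qquad\sqrt{u/m}=\rho\sqrt{L/l},\qquad1/m\le\rho L/l.$$
Thus (4) and Lemma 2(i) give
$$\|r(S^{(l)})\|_2\le C\rho(eN)^{1/(4l)}(1+L/l)\le C\rho(eN)^{1/(2l)}.$$
Since $(eN)^{1/(2l)}\le1+\sqrt{eN}/l$, both terms in (6) are $O(\rho)$. ∎

**Proof of the upper bound in Theorem 2.** Let $E_\psi(y)=\mathbb I(y\le0)-\int_y^\infty\Psi$. Its Fourier transform is $\{\psi(\xi)-1\}/(\mathrm i\xi)$. The best $L^1$ approximation of a unit step by functions of exponential type one has multiplier
$$\psi_*(\xi)=(\pi\xi/2)\cot(\pi\xi/2)\,\mathbb I(|\xi|\le1)$$
and error $\|E_{\psi_*}\|_1=\pi/2$ (Vaaler, 1985).

The function $(1-\psi_*)/\xi$ is odd and Lipschitz. It can be approximated in the Sobolev space $H^1$ by smooth odd functions that vanish near zero and equal $1/\xi$ for $|\xi|\ge1$. Since $\|f\|_1\le C\|\widehat f\|_{H^1}$, for each $\delta\in(0,1)$ some admissible $\psi$ has $\|E_\psi\|_1\le\pi/2+\delta$.

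Take $D^2=(1-\delta)k\log N$. Then $D/k\to0$, so we may choose $C_0>1/2$ with $\tau=(1-\delta)C_0<1/2$. With $r$ as before, (4) gives $\|r(S^{(l)})\|_2\le CN^\tau/D$ for every $l$. Hence the first term of (6) and the terms with $l<\sqrt N$ contribute $o(1/D)$.

For $m\ge k\sqrt N$, we have $D^2/m\to0$ uniformly. Moreover, $(\chi-q)\{\theta(u)+y/D\}\to E_\psi(y)$ locally uniformly. Lemma 1(i) and dominated convergence of Riemann sums give
$$\frac1m\sum_j|c_{m,j}-e_{m,j}|=\{\|E_\psi\|_1+o(1)\}\frac{\sqrt{u(1-u)}}D.$$
Lemma 1(iii) with $P(v)=v$ shows that the same sum without absolute values is $o(1/D)$. We may therefore replace $W_j$ by $W_j-1/2$ in $T_u(S)-\widehat H_S(u)$. Since $m^{-1/2}=o(1/D)$,
$$\|r(S)\|_2\le\{\|E_\psi\|_1+o(1)\}\sqrt{u(1-u)}/(2D).$$
Apply (6), multiply by $1/\{p(1-p)\}=4$, and let $\delta\to0$. ∎

**Proof of Proposition 1.** Given $(Z,\xi)$, the mean of (1) is $T_u([n])$, which is within $b_n(u)$ of $\widehat H_n(u)$. Replacing one unit of a batch changes each partial sum $W_1+\cdots+W_j$ by at most one. By summation by parts, exchanging two units changes (1) by at most $2\Omega(u)/n$.

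Put $t=\{\log(6/\eta)/(2n)\}^{1/2}$. Reveal the permutation defining the batches one position at a time. Each martingale increment has conditional range at most $2\Omega(u)/n$. The Azuma–Hoeffding inequality then bounds the probability of $|\widetilde H_n(u)-T_u([n])|>2\Omega(u)t$ by $\eta/3$. By (5) and Lemma 2(i), $|\widehat H_n(u)-H_n(u)|>t$ has probability at most $2\eta/3$.

Finally, (4) gives $b_n(u)\le Cn_*^{-1/2}$. Lemma 1(ii) and $D^2\ge\kappa^2k$ give $\Omega(u)\le CN^{1/4}$. ∎

## C Lower bounds

### C.1 Reduction to two priors

Call $h:[0,1]\to[-1,1]$ a *contrast* if $\int_0^1h=0$. Let $a=\min(p,1-p)$. Under prior $\pm$, set $Y_i(z)=-V_i(z)$, where all $V_i(z)$ are independent, with densities
$$1\pm(a/p)h\quad(z=1),\qquad1\mp\{a/(1-p)\}h\quad(z=0).$$
The pooled law is uniform, and the corresponding curve is $H^\pm(u)=pu\pm a\int_0^uh$. The argument for (5) gives $\mathbb E|H_n(u)-H^\pm(u)|\le\sqrt{u/n}$, and both quantities lie in $[0,u]$.

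Let $\mathrm{TV}$ be the total variation distance between the two laws of the data. For any design, the two-point argument bounds the minimax risk for $H_n(u)$ below by
$$a\Big|\int_0^uh\Big|(1-\mathrm{TV})-\min\{u,\sqrt{u/n}\}.\tag{7}$$

We next show that, for $u\le1/2$, the risk is also at least
$$c\min\{u,\sqrt{u/n}\},\tag{8}$$
even when the numerical outcomes are observed. Let all $Y_i(0)=0$. Give a uniformly random set of $J$ units $Y_i(1)=1$, and give the others $Y_i(1)=-1$. Then $H_n(u)$ is the projection of $pJ/n$ onto $[u-1+p,u]$. It equals $pJ/n$ when $|J/n-u|\le p_0u$.

Compare $J=\lfloor nu\rfloor$ with $J+t$, where $t=\max(1,\lfloor c_1\sqrt{nu}\rfloor)$. The targets differ by at least $p\min(t/n,p_0u)$. The observed number of ones is sufficient. If $t=1$, then $\mathrm{TV}\le p\le1-p_0$. If $t\ge2$, condition on the assignment of each added unit. Each increase of $J$ by one then costs at most the distance between a hypergeometric law, with variance at least $cnu$, and its unit shift. By unimodality this is its largest atom, which is at most $C/\sqrt{nu}$. Thus $\mathrm{TV}\le1/2$ for small $c_1$, proving (8).

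A convex combination of (7) and (8) gives the following principle:
$$\text{if }u\le1/2\text{ and }\mathrm{TV}\le1/2,\text{ the minimax risk is at least }c\Big|\int_0^uh\Big|.\tag{9}$$
From now on, we condition on the assignment and the design. The observed $V_i$ are then independent.

### C.2 Two constructions

The first lemma restates, in the language of rankings, the identity proved by Yang and Liu (2008) for the pulse sequence of Uhrig (2007). We include a proof for completeness. For $m\ge2$, let $v_j=\sin^2\{j\pi/(2m)\}$, and let $h_m=(-1)^{j-1}$ on $(v_{j-1},v_j)$.

**Lemma 3.** *We have $|\int_0^{v_j}h_m|=\sqrt{v_j(1-v_j)}\tan\{\pi/(2m)\}$. If $r<m$ and $a_1,\ldots,a_r\in[-1,1]$, the ordering of $r$ independent variables with densities $1\pm a_ih_m$ has the same law under both signs.*

*Proof.* The first claim follows by induction, because $v_j-v_{j-1}$ is the sum of the stated values at $j-1$ and $j$.

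For the second, expand the product of densities. It suffices to show that $\int_{0<x_1<\cdots<x_r<1}\prod_{j\in I}h_m(x_j)\,dx=0$ whenever $|I|$ is odd. After the substitution $x=\sin^2(t/2)$, this integral is $F_r(\pi)$, where $F_0=1$ and
$$F_j(t)=\frac12\int_0^tF_{j-1}(y)\{\operatorname{sgn}\sin(my)\}^{\mathbb I(j\in I)}\sin y\,dy.$$
Let $i_j=|I\cap[j]|$. We claim that $F_j$ is $2\pi$-periodic, has parity $(-1)^{i_j}$, and has frequencies in $i_jm+2m\mathbb Z+[-j,j]$.

Inductively, the integrand has these frequencies and the opposite parity. If $i_j$ is even, the integrand is odd, and integration can add only the permitted frequency zero. If $i_j$ is odd, zero is not a frequency of the integrand because $j<m$. Its integral is then periodic and odd, with no constant term. This proves the claim. Thus $F_r$ is odd and periodic, so $F_r(\pi)=0$. ∎

The second lemma gives approximate indistinguishability for much larger samples. Write $\mathsf h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For probability measures, $\mathsf h^2$ is subadditive under products and $\mathrm{TV}\le\mathsf h$.

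**Lemma 4.** *Let $g$ be a positive bounded density, analytic near the strip $|\operatorname{Im}z|\le b$, with $|g(x+\mathrm iy)|/g(x)$ bounded on the strip. Let $|\sigma|\le1$ and $\sigma(x+\pi)=-\sigma(x)$. For $\nu>0$ and $|a_i|\le1$, consider the two finite measures on $\mathbb R^r$ with densities $\prod_ig(x_i)\{1\pm a_i\sigma(\nu x_i)\}$. The measures they induce on orderings satisfy*
$$\mathsf h^2\le\frac{16J^r}{(e^{\nu b}-1)^2},\qquad J=\sup_{|a'|\le1,\ \phi\in\mathbb R}\int\frac{|g(x+\mathrm ib)|^2}{g(x)}\{1+a'\sigma(\nu x+\phi)\}\,dx.$$

*Proof.* Write $x_i=y_i+t$ with $y_1=0$. The ordering depends only on $y$. Put
$$G_y(t)=\prod_ig(y_i+t),\qquad\Pi_y^\pm(t)=\prod_i\{1\pm a_i\sigma(\nu y_i+\nu t)\}.$$
The functions $\Pi_y^\pm$ are nonnegative, have period $2\pi/\nu$, and are translates of each other. They therefore share a mean $\bar\Pi_y$, which bounds all their Fourier coefficients.

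The density of $y$ is $f^\pm(y)=\int G_y\Pi_y^\pm$. Let $f^0(y)=\bar\Pi_y\int G_y$. Shifting the contour gives
$$\Big|\int G_y(t)e^{\mathrm il\nu t}dt\Big|\le e^{-|l|\nu b}\int|G_y(t+\mathrm ib)|\,dt.$$
Sum over $l\ne0$ and apply the Cauchy–Schwarz inequality to obtain
$$\big(\sqrt{f^\pm}-\sqrt{f^0}\big)^2\le\frac{(f^\pm-f^0)^2}{f^0}\le\frac{4\bar\Pi_y}{(e^{\nu b}-1)^2}\int\frac{|G_y(t+\mathrm ib)|^2}{G_y(t)}\,dt.$$
Now $\bar\Pi_y$ is the average over $\phi\in[0,2\pi]$ of $\prod_i\{1+a_i\sigma(\nu x_i+\phi)\}$. For each $\phi$, the integral over $(y,t)$ factorizes and is at most $J^r$. The triangle inequality for $\mathsf h$ finishes the proof. ∎

Take $g$ standard normal and $\sigma=\sin$ or $\operatorname{sgn}\sin$. Both measures are then probability measures. For $\nu\ge1$, we have $J\le e^{b^2}(1+Ce^{-\nu^2/2})$. Choosing $b=\nu/R$ gives
$$\mathsf h^2\le Ce^{-\nu^2/R}\qquad\text{whenever }1\le r\le R\le\nu^2.\tag{10}$$
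For the smooth densities used below, two integrations by parts give
$$\int_{-\infty}^0g(x)\operatorname{sgn}\sin(\nu x)\,dx=-\frac{\pi g(0)}{2\nu}+O(\nu^{-2}).\tag{11}$$
With $\sin$ in place of $\operatorname{sgn}\sin$, the leading term is $-g(0)/\nu$.

### C.3 Proof of the lower bound in Theorem 1

Let $u\le1/2$. We use contrasts supported on a window of length $\delta$. Under either prior, units enter the window independently with probability $\delta$. The positions of the other units have the same law under both priors. Given these positions and the set of units in the window, the data depend only on the orderings inside the window.

*Case $ku\le L$.* Let $\delta=L/(2k)$ and $m=2\lceil2L\rceil$. Put $h(v)=h_m\{(v-w)/\delta\}$ on $[w,w+\delta]$. By Lemma 3, $\mathrm{TV}$ is at most the probability that some batch has $m$ or more units in the window. This is zero if $L=k$. Otherwise it is at most
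$$N(ek\delta/m)^m\le Ne^{-4L}<1/2.$$

If $u\le\delta v_1$, take $w=0$, so that $\int_0^uh=u$. Otherwise take the largest $j\le m/2$ with $\delta v_j\le u$, and let $w=u-\delta v_j$. The window lies in $[0,1]$. Since $v_{j+1}\le4v_j$ and $u\le2\delta$, we have $v_j\ge u/(4\delta)$. Lemma 3 gives
$$\Big|\int_0^uh\Big|\ge c\sqrt{u\delta}/m\ge c\sqrt{u/n_*}.$$

*Case $ku>L$.* Here $L=\log(eN)$. Let $R=16ku$ and $\nu^2=C_1RL$. On $(0,2u)$, put
$$h(v)=\operatorname{sgn}\sin[\nu\Phi^{-1}\{v/(2u)\}].$$
Some batch has more than $R$ units in the window with probability at most $N(e/8)^R\le Ne^{-16L}$. Outside this event, (10) bounds the conditional squared Hellinger distance by $CNe^{-C_1L}$. For large $C_1$, we obtain $\mathrm{TV}\le1/2$. By (11),
$$\Big|\int_0^uh\Big|\ge cu/\nu\ge c\sqrt{u/n_*}.$$

In both cases, (9) completes the proof. ∎

### C.4 Proof of the lower bound in Theorem 2

For $\lambda>0$, let $g(x)\propto e^{(1-u)x}(1+e^{x/\lambda})^{-\lambda}$, translated so that its $u$-quantile is zero. Let $F_g$ be its distribution function and $I_g$ its Fisher information for location. As $\lambda\to0$, the density converges to the asymmetric Laplace density $u(1-u)\min\{e^{(1-u)x},e^{-ux}\}$, and its score stays bounded. Hence both $g(0)$ and $I_g$ tend to $u(1-u)$.

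Fix $\lambda,\delta>0$, and put
$$\sigma=\operatorname{sgn}\sin,\qquad\nu^2=(1+\delta)I_gk\log N,\qquad b=\nu/(kI_g).$$
Then $b\to0$ and $\nu/\log n\to\infty$. The function $\log g$ has bounded derivatives in a fixed strip, so
$$|g(x+\mathrm ib)|^2/g(x)=g(x)\{1-b^2(\log g)''(x)+O(b^4)\}.$$
Uniformly in $\phi$, the integral of $g$ against $\sigma(\nu x+\phi)$ is $O(e^{-c\nu})$, by analyticity. The corresponding integral of $g(\log g)''$ is $O(1/\nu)$. Thus $J=1+\{I_g+o(1)\}b^2$. For each batch, Lemma 4 gives
$$\mathsf h^2\le C\exp[-\{1+o(1)\}\nu^2/(kI_g)]=N^{-1-\delta+o(1)}.$$

Let $\mu=\int g(x)\sigma(\nu x)\,dx$ and use the contrast $h=\{\sigma(\nu F_g^{-1})-\mu\}/(1+|\mu|)$. This normalization changes the joint density of a batch by $O(k|\mu|)=o(1/N)$ in $L^1$. The squared Hellinger distance per batch is therefore still $o(1/N)$, and $\mathrm{TV}\to0$.

Since $n^{-1/2}=o(1/\nu)$, (7) and (11) give
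$$\mathcal R_{n,k}(u)\ge\{1+o(1)\}\frac{\pi g(0)}{\sqrt{(1+\delta)I_gk\log N}}.$$
Let $\delta\to0$ and $\lambda\to0$. ∎

## D Proofs for Section 4

Put $t_m=\log^2n/\sqrt m$, and write $A(I)$ for the increment of a function $A$ over an interval $I$.

**Lemma 5.** *Let $H$ satisfy the inequality in Assumption 1. Let $M$ increase from $0$ to $1$ with jumps at most $1/m$. Let $A=H^*\circ M$, where $H^*$ is 1-Lipschitz and $A(0)=H(0)=0$. Suppose $m^{-1/2}\le t_m\le1$ and, for every interval $I$,*
$$|A(I)-H(I)|+\big|M(I)-|I|\big|\le t_m\sqrt{|I|}+t_m^2.\tag{12}$$
*Put $\Lambda_u=A(u)-P_u'(u)\{M(u)-u\}$. Uniformly in $u\in\mathcal U$ and $v\in[0,1]$,*
$$H^*(v)=\Lambda_u+P_u(v)-P_u(u)+O\big(|v-u|^\beta+\epsilon_n+t_m|v-u|^{1/2}+t_m^{\min(\beta,3/2)}\big).$$

*Proof.* Choose $v'$ with $|M(v')-v|\le1/m$. Then $|v'-v|\le Ct_m$. With $\eta=t_m|v-u|^{1/2}+t_m^{3/2}$, (12) gives
$$H^*(v)=A(u)+H(v')-H(u)+O(\eta),\qquad v'-v=-\{M(u)-u\}+O(\eta).$$
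Replacing $H(v')-H(u)$ by $P_u(v')-P_u(u)$ costs $O(|v-u|^\beta+t_m^\beta+\epsilon_n)$. Finally, $P_u(v')=P_u(v)+P_u'(u)(v'-v)+O(\eta)$. ∎

Condition (12) holds for $(A_S,M_S,H_n)$ with probability at least $1-e^{-c\log^4n}$, for large $n$. To see this, use Lemma 2(i) and Bernstein's inequality on intervals with endpoints in $n^{-1}\mathbb Z$. Then take a union bound and extend to all intervals by monotonicity.

The same reasoning applies to independently sampled populations with continuous marginals. Take $m=n$, let $H$ be the curve of the sampling law, and let $H^*$ be $H_n$ or $\widehat H_n$. Since $t_n|v-u|^{1/2}\le|v-u|^\beta+t_n^{2\beta/(2\beta-1)}$, Lemma 5 proves the claim following Assumption 1.

**Proof of Theorem 3(i).** We have $n_*\le k\log(eN)\le\max\{n_*,\log^2(en)\}$. Thus $D^{-\beta}=o(n^{-1/2})$, and $k\ge n^{1/\beta}/\log(en)$ for large $n$. Put $\gamma=\min(\beta-1,1/2)/(3\beta)$, and choose $\kappa$ so that $\tau=7\kappa^2\le\gamma/2$.

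Let $\Lambda_u(S)$ be the linear term of Lemma 5 for $(A_S,M_S)$, and put $r_u(S)=T_u(S)-\Lambda_u(S)$. Because $\Lambda_u(S)$ is an average over $S$, Lemma 2(iii) applies to $r_u$, and
$$\widetilde H_n(u)-\Lambda_u([n])=N^{-1}\sum_br_u(B_b).$$
Summation by parts gives $T_u(S)=\sum_j\omega_j\widehat H_S(j/m)$, with $\sum_j\omega_j=1$. Insert Lemma 5 and use Lemma 1(ii) and (iii) with $s$ large. On the event (12),
$$|r_u(S)|\le C\Gamma_m\big(D^{-\beta}+\epsilon_n+t_mD^{-1/2}+t_m^{\min(\beta,3/2)}\big)\le C\Gamma_m\big(D^{-\beta}+\epsilon_n+m^{-1/2}n^{-\gamma}\big).$$
Always $|r_u(S)|\le C\Gamma_m$. The last bound therefore also holds for $\|r_u(S)\|_q$ with $q=\log n$.

Now $\Gamma_{lk}\le(eN)^{\tau/l}$, and these numbers have a bounded average over $l\le N$. The second term of (6) is thus $O(D^{-\beta}+\epsilon_n+n^{-1/2-\gamma/2})=o(n^{-1/2})$. The first term is at most
$$C\sqrt{\log n}\,\big(N^{-1/4}D^{-\beta}+\epsilon_n+n^{-1/2-\gamma/2}\big).$$
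This is $o(n^{-1/2})$ if $N\ge\log^2n$. It is also $o(n^{-1/2})$ if $N<\log^2n$, because then $D^2\ge cn/\log^2n$ and $\beta>1$.

Taking the maximum over a grid of mesh $n^{-2}$ multiplies the $L^q$ bound by a constant. On that grid, Lemma 5 with $v=u$ gives $\widehat H_n(u)-\Lambda_u([n])=o_P(n^{-1/2})$ uniformly.

It remains to interpolate. The function $\widetilde H_n(u)-p\theta(u)/\pi$ is a sine polynomial in $\theta(u)$ of degree less than $D$, bounded by $C\Gamma_k$. Bernstein's derivative inequality shows that $\widetilde H_n$ is $Cn^{5/4}$-Lipschitz on $\mathcal U$. Since $\widehat H_n$ is 1-Lipschitz, the conclusion extends to all of $\mathcal U$. ∎

**Proof of Theorem 3(ii).** Pass to a subsequence on which the ratio is bounded. Then $N\to\infty$. Choose $\nu=C_1n^{1/(2\beta)}$ with $\nu^2\ge2k\log(eN)$, and use the contrast
$$h(v)=\nu^{1-\beta}\sin\{\nu\Phi^{-1}(v)\}.$$
By (10), $\mathrm{TV}^2\le CN(eN)^{-2}\to0$. The $j$th derivative of $h$ is $O(\nu^{1-\beta+j})$ near $\mathcal U$, so $H^\pm$ have bounded $\beta$-Hölder norms there. Under both priors, the inequality in Assumption 1 therefore holds with a fixed $K$ and probability tending to one.

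Apply Lemma 5 to the observed $V_i$, with $H=H^\pm$. It gives
$$\sqrt n\{\widehat H_n(1/2)-p/2\}=X_n+o_P(1),$$
where $X_n$ has bounded variance and mean $\pm\mu_n$, with $\mu_n=a\sqrt n\int_0^{1/2}h$. By the sine version of (11), $|\mu_n|\asymp\sqrt n\,\nu^{-\beta}\asymp1$.

Suppose an estimator were equivalent to $\widehat H_n(1/2)$ along every admissible sequence. Choosing a nearly worst population for each $n$ shows that the equivalence is uniform for fixed $K$. It therefore holds under both priors. Since $\mathrm{TV}\to0$, the two laws of $X_n$ have a common subsequential limit. By uniform integrability, their means have a common limit too, a contradiction.

If the ratio tends to zero, take $\nu^2=2k\log(eN)$ instead. Then $\mathrm{TV}\to0$ and $H_n(1/2)=H^\pm(1/2)+O_P(n^{-1/2})$, while $\sqrt n|H^+(1/2)-H^-(1/2)|\to\infty$. This rules out root-$n$ consistency. ∎

**Proof of Corollary 1.** Let $f(u)=u-\widehat H_n(u)$ and fix $\delta>0$. By Lemma 5, with probability tending to one, $f$ increases by at least $c\delta/(2\sqrt n)$ on every subinterval of $\mathcal U$ of length $\delta/\sqrt n$. Also $\sup|\widehat H_n-H_n|=o_P(1)$.

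Hence, with probability tending to one, the equation defining $\widetilde u$ has a solution for every $\alpha\in\mathcal A$, and the pooled level $\widehat u$ of $(\alpha,\widehat R_n(\alpha))$ lies in $\mathcal U$. Theorem 3(i) gives $f(\widetilde u)-f(\widehat u)=o_P(n^{-1/2})$ uniformly. Therefore $\widetilde R_n(\alpha)-\widehat R_n(\alpha)=(\widetilde u-\widehat u)/p=o_P(n^{-1/2})$ uniformly. ∎

## E Proofs for Section 5

**Proof of Theorem 4.** For the lower bound, let $m=2\lceil\log n\rceil$. Place $h_m$ in a window of length $\delta=1/(12d)$ centered at $1/2$. Counting rooted plane trees and their embeddings shows that the graph has at most $n(4d)^{m-1}$ connected sets of $m$ vertices. The probability that one of them lies entirely in the window is at most $n(4d)^{m-1}\delta^m\le1/4$.

Otherwise, the units in the window induce components with fewer than $m$ vertices. Given the set of these units, the components are independent, and Lemma 3 applies to each. Thus $\mathrm{TV}\le1/4$. Since $|\int_0^{1/2}h|\ge c/(d\log n)$, (8) and (9) give the bound.

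The upper bound is a one-round approximate sorting argument of a familiar kind (see Alon and Azar, 1991). It is trivial for $d\le12\log n$. Otherwise include each edge independently with probability $\lambda=d/(2n)$. Discard the graph if some degree exceeds $d$, which has probability at most $ne^{-d/6}\le1/n$.

Starting from a given unit, scan the higher units in increasing order of outcome. Call a unit *reached* if it is adjacent to the starting unit or to a previously reached unit. The reached units are exactly those known to be higher through a chain of comparisons. When $j$ units have been reached, counting the start, the next one is missed with probability at most $e^{-j\lambda}$.

The number missed is therefore stochastically at most $\sum_{j\le n}E_j/(j\lambda)$, for independent standard exponentials $E_j$. This sum has the law of $\max_jE_j/\lambda$. With probability at least $1-1/n$, counting reached units thus determines every rank to within $3\log n/\lambda$. The number of treated units with estimated rank at most $n/2$, divided by $n$, is then within $1/n+6\log n/d$ of $\widehat H_n(1/2)$. Lemma 2(i) completes the proof. ∎

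**Proof of Theorem 5.** We combine linear-time selection (Blum et al., 1973) with repeated thinning, as used in quantile sketches (Karnin et al., 2016).

*A summary of one list.* Given $s$ items and $\eta\in(0,1/2)$, we construct a sorted weighted list of length at most $s$ and total weight $s$. It uses $O\{s\log(1/\eta)\}$ comparisons. The largest error in its weighted count above a threshold has expectation at most $\eta\sqrt s$.

Let $B=\lceil C_1\eta^{-3}\rceil$. If $s\le8B$, sort the items. Otherwise use selection to split them into $B$ ordered cells of nearly equal size, at cost $O(s\log B)$. Choose $J$ with $8^J\le s/B<8^{J+1}$. At step $l=1,\ldots,J$, perform two operations:

1. Replace each cell by $4\cdot8^{J-l}$ independent uniform draws from it, with equal weights that preserve its total weight.
2. Split these draws by selection into four ordered cells of equal size.

Step $l$ costs $O(B4^l8^{J-l})=O(s2^{-l})$. After step $J$, the cells are singletons in sorted order.

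A threshold divides at most one cell, and resampling the other cells does not change the weighted count above it. Before step $l$, there are $B4^{l-1}$ cells, each of weight at most $Cs/(B4^l)$. For $m$ independent draws, the largest error of the empirical distribution function exceeds $t$ with probability at most $2e^{-2mt^2}$ (Massart, 1990). The expected largest change at step $l$ is therefore at most
$$C\frac s{B4^l}\sqrt{\frac{l+\log B}{8^{J-l}}}\le C2^{-l/2}\sqrt{\frac{s(l+\log B)}B}.$$
The sum over $l$ is at most $\eta\sqrt s$ when $C_1$ is large.

*The whole curve.* Split all $n$ units at their median. Then repeatedly halve the top and bottom parts until they are singletons. This costs $O(n)$ and produces ordered tiers, with a bounded number of size $O(n2^{-t})$ at each depth $t$. The values of $\widehat H_n$ are known exactly at tier boundaries and on singleton tiers. Every other tier, of size $s$, satisfies $s/n\le Cu(1-u)$ throughout its range of pooled levels.

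In a tier at depth $t$, summarize each arm with $\eta_t=c\delta2^{-t}$. Merge the two sorted summaries using at most $s$ comparisons. Define $\check H_n$ on the tier by traversing the merged weighted list. The argument for (5) bounds the expected largest error on the tier by $C\eta_t\sqrt s/n$.

Dividing by $\sqrt{u(1-u)}$ and summing over tiers gives the stated bound when $c$ is small. The total number of comparisons is at most $C\sum_tn2^{-t}\{t+\log(1/\delta)\}\le Cn\log(1/\delta)$. ∎
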